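# Monge–Ampère Comparison, a Liouville Theorem, and Scaling the Heat Kernel to Marginals of Infinite Mass

Claude

*Autonomous unpublished manuscript*

Let $\mu$ and $\nu$ be measures on $\mathbb R^n$ obtained from $a$ and $b$ times Lebesgue measure by moving mass a bounded distance. We study the $DAD$ problem of finding positive functions $f$ and $g$ for which
$$f(x)\,e^{-|x-y|^2/2}\,g(y)\,\mu(dx)\,\nu(dy)$$
has marginals $\mu$ and $\nu$. No growth condition is imposed on $f$ or $g$. We prove that for every solution, $\frac12|x|^2-\log f(x)$ is asymptotic to $\frac12x\cdot Qx$, where $Q$ is positive definite and $\det Q=a/b$, and that every such $Q$ occurs. When $\nu$ is a multiple of Lebesgue measure we classify the solutions: up to scalar multiples, they correspond bijectively to pairs $(Q,y_0)$ with $y_0\in\mathbb R^n$. In particular, every doubly stochastic scaling of the heat kernel on $\mathbb R^n$ is Gaussian. This is the analogue for Schrödinger's system of the Jörgens–Calabi–Pogorelov theorem. Other corollaries are an analogue of the periodic Liouville theorem of Caffarelli and Li and a characterization of theta functions.

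## 1. Introduction

A $DAD$ problem asks for positive factors, one for each row and one for each column, which give a nonnegative matrix or kernel prescribed marginals. For matrices the basic theorems are due to Sinkhorn [22] and to Menon and Schneider [17]. Nussbaum [20] extended them to bounded kernels on finite measure spaces. In that theory the marginals must have equal mass, and for a kernel bounded away from zero the solution is unique up to the change $(f,g)\to(\lambda^{-1}f,\lambda g)$.

We ask what replaces these two facts when the mass is infinite. We work with Schrödinger's original kernel $k(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^n\times\mathbb R^n$; other variances reduce to this one by dilation. A *solution of the $DAD$ problem $(\mu,\nu)$* is a pair of measurable functions $f,g$ with values in $(0,\infty)$ such that
$$
\begin{aligned}
f(x)\int k(x,y)g(y)\,\nu(dy)&=1,\qquad \mu\text{ a.e.},\\
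g(y)\int k(x,y)f(x)\,\mu(dx)&=1,\qquad \nu\text{ a.e.}
\end{aligned}\tag{1.1}
$$
Its *potentials* $u,v$ are defined by
$$f(x)=e^{|x|^2/2-u(x)},\qquad g(y)=e^{|y|^2/2-v(y)}.\tag{1.2}$$

For probability measures, (1.1) has a solution which is unique up to scalar multiples. See Fortet [9] and Beurling [3], and [16, Corollary 1.10] for this generality. For infinite matrices there are existence theorems under boundedness assumptions, beginning with Netanyahu and Reichaw [19]; see [12, Sect. 6.4].

Finding *all* solutions of an infinite problem is a different matter. The closest result known to us is the theorem of Miles and Williamson [18], which settled a question of Rényi and Vincze: if $F(t)=\sum_{m\ge0}c_mt^m$ is entire, $c_m>0$, and $\int_0^\infty c_mt^mF(t)^{-1}dt=1$ for every $m$, then $F(t)=ce^t$. We know of no earlier classification for (1.1), even when $\mu$ and $\nu$ are Lebesgue measure.

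We assume that $\mu$ and $\nu$ are uniformly spread, with densities $a$ and $b$ (Definition 2.1). This allows Lebesgue measure, any periodic measure, and the counting measure of any bounded perturbation of a lattice. The potentials then extend to smooth convex functions on $\mathbb R^n$, and we prove the following.

1. For every solution, $u(x)$ is asymptotic to $\frac12x\cdot Qx$, where $Q$ is positive definite and $\det Q=a/b$ (Theorem 3.14).
2. For every such $Q$ and every $y_0\in\mathbb R^n$, some solution has this $Q$ and $\nabla u(0)=y_0$ (Theorem 4.2).
3. If $\nu$ is a multiple of Lebesgue measure, then $Q$ and $y_0$ determine the solution up to scalar multiples (Theorem 5.11).

Thus unequal densities do not prevent solvability, and the equation $\det Q=a/b$ takes the place of equality of masses. When $\mu$ and $\nu$ are Lebesgue measure, the doubly stochastic kernels of the form $f(x)k(x,y)g(y)$ are exactly
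$$(2\pi)^{-n/2}\exp\Big(-\tfrac12(y-Qx-y_0)\cdot Q^{-1}(y-Qx-y_0)\Big),\qquad \det Q=1.\tag{1.3}$$
We do not prove statement 3 for general $\nu$.

These results have counterparts for the Monge–Ampère equation. Jörgens [14], Calabi [7], and Pogorelov [21] proved that a convex solution of $\det D^2u=1$ on $\mathbb R^n$ is quadratic. Caffarelli and Li [6] proved that if the right side is positive, Hölder continuous and periodic, then $u$ is a quadratic plus a periodic function. That equation is the limit of (1.1) as the variance tends to zero; see, for example, [2]. Our conclusions are exact at fixed variance, and statement 3 needs neither periodicity nor absolute continuity of $\mu$. Related local regularity theories are developed in [10] for optimal transport between rough measures and in [11] for regularized transport.

The paper is arranged as follows. Section 2 collects facts about potentials and solves periodic problems by means of [20]. In Section 3 we use conservation of mass to compare $u$, on its large sublevel sets, with solutions of the Monge–Ampère equation. The affine normalization of these sets and the summation over scales follow Caffarelli [4], Caffarelli and Li [5], and Jian and Wang [13]. Section 4 obtains solutions as limits of finite $DAD$ problems. In Section 5 we show that the difference of two potentials satisfies a linear equation of divergence type, and we prove a Liouville theorem for it by a compactness argument in the spirit of Avellaneda and Lin [1]. Periodicity is not needed there because, when $\nu$ is Lebesgue measure, affine functions solve the linear equation exactly.

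## 2. Potentials and Periodic $DAD$ Problems

We write $B_r(x)$ for a closed ball, $B_r=B_r(0)$, and $|E|$ for the Lebesgue measure of $E$. Positive definite matrices are symmetric. For a differentiable function $\varphi$ we put
$$\varphi_x(z)=\varphi(x+z)-\varphi(x)-\nabla\varphi(x)\cdot z,$$
and $\varphi^*$ denotes the Legendre transform of $\varphi$.

**Definition 2.1.** Let $a,\delta>0$. A Borel measure $\mu$ on $\mathbb R^n$ is *$\delta$-spread with density $a$* if some measure concentrated on $\{(x,x'):|x-x'|\le\delta\}$ has marginals $\mu(dx)$ and $a\,dx'$.

For discrete sets this is Laczkovich's notion of a uniformly spread set [15]. A nonzero locally finite measure which is invariant under a full rank lattice is $\delta$-spread, with $\delta$ the diameter of a cell. For compact $E$ and compactly supported Lipschitz $\varphi$, the definition gives
$$\mu(E)\le a|E+B_\delta|,\qquad a|E|\le\mu(E+B_\delta),\tag{2.2}$$
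$$\Big|\int\varphi\,d\mu-a\int\varphi\,dx\Big|\le a\delta\operatorname{Lip}(\varphi)\,|\operatorname{supp}\varphi+B_\delta|.\tag{2.3}$$
In particular, every ball of radius $2\delta$ has measure between $a|B_\delta|$ and $a|B_{3\delta}|$.

**Hypothesis 2.4.** *The measures $\mu$ and $\nu$ are $\delta$-spread, with densities $a$ and $b$ respectively.*

**Lemma 2.5.** *Assume Hypothesis 2.4. The potentials of any solution agree almost everywhere with smooth convex functions of superlinear growth which satisfy, at every point,*
$$u(x)=\log\int e^{x\cdot y-v(y)}\nu(dy),\qquad v(y)=\log\int e^{x\cdot y-u(x)}\mu(dx).\tag{2.6}$$
*The probability measures $P_y(dx)=e^{x\cdot y-u(x)-v(y)}\mu(dx)$ satisfy*
$$\mu=\int P_y\,\nu(dy).\tag{2.7}$$

*Proof.* By (1.1) and (1.2), the equations (2.6) hold almost everywhere. Use them to redefine $u$ and $v$ at all points. Then $u$ is convex, and it is finite somewhere in each ball of radius $2\delta$. Hence it is finite everywhere, and as the logarithm of a Laplace transform it is smooth.

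Integrating only over $B_{2\delta}(\lambda x/|x|)$ gives $u(x)\ge(\lambda-2\delta)|x|-C_\lambda$ for every $\lambda>0$, so $u$ is superlinear. The same arguments apply to $v$. Fubini's theorem gives (2.7). ∎

From now on, a solution means a pair $(u,v)$ satisfying (2.6). Scalar multiples correspond to the change $(u,v)\to(u+c,v-c)$.

**Definition 2.8.** For $\Lambda\ge1$, let $\mathcal K(\Lambda)$ be the set of convex $C^1$ functions $\varphi$ on $\mathbb R^n$ such that
$$\Lambda^{-1}|z|^2-\Lambda\le\varphi_x(z)\le\Lambda(1+|z|^2)\qquad\text{for all }x,z.$$

**Lemma 2.9.** *Let $\mu$ be $\delta$-spread with density $a$, and let $\varphi\in\mathcal K(\Lambda)$. Put*
$$\psi(y)=\log\int e^{x\cdot y-\varphi(x)}\mu(dx),\qquad P_y(dx)=e^{x\cdot y-\varphi(x)-\psi(y)}\mu(dx),$$
*and let $x_y$ maximize $x\cdot y-\varphi(x)$. There is $C=C(n,\delta,a,\Lambda)$ such that*
$$|\psi-\varphi^*|\le C,\qquad|\nabla\psi(y)-x_y|\le C,\qquad C^{-1}I\le D^2\psi\le CI,\tag{2.10}$$
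*and, with $\xi=\nabla\psi(y)$,*
$$C^{-1}e^{-C|x-\xi|^2}\le\frac{dP_y}{d\mu}(x)\le Ce^{-|x-\xi|^2/C}.\tag{2.11}$$

*Proof.* We have $x\cdot y-\varphi(x)=\varphi^*(y)-\varphi_{x_y}(x-x_y)$. By Definition 2.8 and (2.2), the $\mu$-integral of $\exp(-\varphi_{x_y}(x-x_y))$ lies between $C^{-1}$ and $C$. This proves the first inequality of (2.10), and it proves (2.11) with $x_y$ in place of $\xi$.

The mean of $P_y$ is $\nabla\psi(y)$ and its covariance is $D^2\psi(y)$. So the second inequality of (2.10), the upper bound for $D^2\psi$, and (2.11) follow. For any unit vector $e$, both balls $B_{2\delta}(x_y\pm3\delta e)$ have $P_y$-measure at least $C^{-1}$. This gives the lower bound for $D^2\psi$. ∎

We need one case of the finite theory [20, Theorems 2.26 and 4.19]. For two nonzero finite measures of equal mass on compact metric spaces and a continuous, strictly positive kernel, the equations (1.1) have a solution bounded above and away from zero. Among such solutions it is unique up to scalar multiples.

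**Lemma 2.12.** *Assume Hypothesis 2.4. Let $Q$ be positive definite with $\det Q=a/b$. Suppose that $\mu$ is invariant under a full rank lattice $\Gamma$ and $\nu$ is invariant under $Q\Gamma$. For every $y_0\in\mathbb R^n$ there is a solution with $\nabla u(0)=y_0$ and*
$$u(x)=\tfrac12x\cdot Qx+p\cdot x+r(x),$$
*where $p\in\mathbb R^n$ and $r$ is $\Gamma$-periodic.*

*Proof.* Fix $p$. We seek $u$ as above and
$$v(Qt)=\tfrac12(Qt-p)\cdot Q^{-1}(Qt-p)+\tilde r(t),$$
with $\tilde r$ also $\Gamma$-periodic. Let $\tilde\nu$ be the image of $\nu$ under $Q^{-1}$, and put $\Theta(z)=\sum_{m\in\Gamma}e^{-(z+m)\cdot Q(z+m)/2}$. Then (2.6) says that $(e^{-r},e^{-\tilde r})$ solves the $DAD$ problem on $\mathbb R^n/\Gamma$ with measures $\mu,\tilde\nu$ and kernel $\Theta(x-t+Q^{-1}p)$.

The two masses are equal because $a=b\det Q$. So a solution exists, and the equations extend it to the whole torus. It is unique if we require $r(0)=0$.

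The equations show that $\nabla r$ and $-\nabla\tilde r$ are averages of $\nabla\log\Theta$. Hence they are bounded independently of $p$. By uniqueness and the Arzelà–Ascoli theorem, $\tilde r$ depends continuously on $p$, and therefore so does $\nabla r(0)$. Brouwer's theorem now gives a $p$ with $p+\nabla r(0)=y_0$. ∎

## 3. The Behaviour of Solutions at Infinity

Call an open convex set $\Omega$ *normalized* if $B_1\subset\overline\Omega\subset B_n$. Put $\Omega_\rho=\{\xi\in\Omega:\operatorname{dist}(\xi,\partial\Omega)\ge\rho\}$. We use the following classical results of Aleksandrov, Calabi, and Pogorelov; see [8, Chaps. 2 and 3].

If $\Omega$ is normalized and $C_0^{-1}\le c\le C_0$, there is a unique convex $W\in C(\overline\Omega)\cap C^\infty(\Omega)$ with
$$\det D^2W=c\ \text{ in }\Omega,\qquad W=1\ \text{ on }\partial\Omega.\tag{3.1}$$
With $C=C(n,C_0)$ and $C_\rho=C_\rho(n,C_0)$, it satisfies
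$$(1-W(\xi))^n\le C\operatorname{dist}(\xi,\partial\Omega),\tag{3.2}$$
$$C_\rho^{-1}I\le D^2W\le C_\rho I\quad\text{and}\quad|D^3W|\le C_\rho\qquad\text{on }\Omega_\rho.\tag{3.3}$$

The next lemma treats a rescaled solution. It assumes no bound for the ratio $c$ of the densities, or for the slope of $U$ near $\partial\Omega$.

**Lemma 3.4.** *Put $\sigma=1/(4(2n^2+n+2))$. There are $\tau_0,C>0$, depending only on $n$, with the following property.*

*Let $0<\tau\le\tau_0$ and $h\ge1/\tau$. Let $U$ be a convex $C^1$ function on $\mathbb R^n$ with minimum $U(\xi_0)=0$, such that $\Omega=\{U<1\}$ is normalized. Let $\mu$ and $\nu$ be $\tau$-spread with densities $c$ and $1$. Suppose that for each $\eta\in\mathbb R^n$ there is a probability measure $P_\eta$ proportional to $e^{h(\xi\cdot\eta-U(\xi))}\mu(d\xi)$, and that $\mu=\int P_\eta\,\nu(d\eta)$. Then*
$$C^{-1}\le c\le C,\qquad\operatorname{dist}(\xi_0,\partial\Omega)\ge C^{-1},\qquad|U-W|\le C\tau^\sigma\ \text{ on }\Omega,$$
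*where $W$ solves (3.1).*

*Proof.* Constants depend only on $n$, and $\tau_0$ is decreased as needed. Put
$$s=\tau^{1/2},\qquad K=\tau^{1/4},\qquad L=\tau^{-1/8}.$$
For $\varphi\in C(\overline\Omega)$ let $\varphi^\circ(\eta)=\max_{\xi\in\overline\Omega}(\xi\cdot\eta-\varphi(\xi))$. The convex function
$$G_\eta(\xi)=U(\xi)+U^\circ(\eta)-\xi\cdot\eta$$
is nonnegative on $\overline\Omega$ and vanishes at some $\xi_\eta\in\overline\Omega$.

*Step 1. Concentration of $P_\eta$.* On the ball $(1-s)\xi_\eta+sB_1$, convexity gives $U\le U(\xi_\eta)+s$, and so $G_\eta\le Cs(1+|\eta|)$. This ball has $\mu$-measure at least $c|B_{s/2}|$. Hence, on all of $\mathbb R^n$,
$$\frac{dP_\eta}{d\mu}\le\frac{C}{cs^n}\exp\big(-h[G_\eta-Cs(1+|\eta|)]\big).\tag{3.5}$$
Also $\mu(B_R)\le CcR^n$ and $\nu(B_R)\le CR^n$ for $R\ge1$.

If $|\eta|\le L$, then $Cs(1+|\eta|)\le K/2$. Since $hK\ge\tau^{-3/4}$, we obtain
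$$P_\eta\{\xi\in\Omega:G_\eta(\xi)>K\}\le\tau^{n+1}\qquad\text{if }|\eta|\le L.\tag{3.6}$$
If $G_\eta\ge K$ on $\partial\Omega$, convexity gives $G_\eta(\xi)\ge K\max(1,|\xi-\xi_\eta|/2n)$ outside $\Omega$. Therefore
$$P_\eta(\mathbb R^n\setminus\Omega)\le\tau^{n+1}\qquad\text{if }|\eta|\le L\text{ and }G_\eta\ge K\text{ on }\partial\Omega.\tag{3.7}$$

Finally, let $8\le\lambda\le L$, $\xi\in\Omega_{4/\lambda}$, and $|\eta|>\lambda$. Using the point $\xi+4\eta/(\lambda|\eta|)$ in the definition of $U^\circ$, we find $G_\eta(\xi)\ge4|\eta|/\lambda-1$. The bracket in (3.5) is then at least $2|\eta|/\lambda$, so
$$\int_{|\eta|>\lambda}P_\eta(\Omega_{4/\lambda})\,\nu(d\eta)\le\tau.\tag{3.8}$$

*Step 2. Bounds for $c$ and for $U$ near the boundary.* Taking $\lambda=8$ in (3.8) gives
$$c|B_{1/4}|\le\mu(B_{1/2})\le\nu(B_8)+\tau,$$
so $c\le C$.

Suppose that $\tau^\sigma\le t\le1$ and $U(\xi_1)\le1-t$. Put $\ell=\operatorname{dist}(\xi_1,\partial\Omega)$ and
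$$\Sigma=\{\eta\in B_L:\ \eta\cdot(\xi-\xi_1)\le t/2\text{ for all }\xi\in\Omega\}.$$
This convex set contains $B_{t/4n}$. It also contains a vector of length $\min(t/2\ell,L)$, directed from $\xi_1$ to a nearest boundary point. Since $\frac12\Sigma+B_\tau\subset\Sigma$, (2.2) gives
$$\nu(\Sigma)\ge C^{-1}t^{n-1}\min(t/\ell,L).$$
For $\eta\in\Sigma$ we have $G_\eta\ge t/2\ge K$ on $\partial\Omega$. Thus (3.7) gives $\nu(\Sigma)\le2\mu(\Omega)\le Cc$.

The choice $t=1$, $\xi_1=\xi_0$ shows that $c\ge C^{-1}$. In general $t^{n-1}L$ is large when $\tau$ is small, so the minimum above equals $t/\ell$, and
$$U(\xi_1)\le1-t\quad\text{implies}\quad\operatorname{dist}(\xi_1,\partial\Omega)\ge t^n/C.\tag{3.9}$$
This includes the assertion about $\xi_0$.

*Step 3. Comparison.* Fix $t=\tau^\sigma$. By (3.2) and (3.9), both $\{U\le1-t\}$ and $\{W\le1-t\}$ lie in $\Omega_\rho$, where $\rho=t^n/C$. Since $U$ and $W$ are convex and bounded on $\Omega$, their gradients are at most $C/\rho$ on $\Omega_\rho$. Since $n\sigma<1/8$, we may assume $C/\rho\le L$ and $4/L\le\rho$.

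For $\varphi\in C(\overline\Omega)$ and $\xi\in\overline\Omega$, the definitions give
$$\varphi(\xi)-U(\xi)\ge U^\circ(\eta)-\varphi^\circ(\eta)-G_\eta(\xi),\tag{3.10}$$
with equality if $\xi$ attains the maximum defining $\varphi^\circ(\eta)$. We make two choices:
$$
\begin{array}{llll}
\text{(i)}&\varphi=1-t+(1+t)(W-1),&\psi=(\varphi-U)_+,&\chi=(U^\circ-\varphi^\circ)_+;\\
\text{(ii)}&\varphi=1+t+(1-t)(W-1),&\psi=(U-\varphi)_+,&\chi=(\varphi^\circ-U^\circ)_+.
\end{array}
$$
In each case $\psi$, extended by zero outside $\Omega$, is supported in $\Omega_\rho$ and has Lipschitz constant at most $C/\rho$. The function $\chi$ has Lipschitz constant at most $2n$. Both are bounded by $C$.

Consider (i), and suppose that $\chi(\eta)>0$. By (3.10), $\psi(\xi_\eta)>0$. Hence $\eta=\nabla U(\xi_\eta)$ and $|\eta|\le C/\rho$. Also by (3.10), $G_\eta\ge t\ge K$ on $\partial\Omega$. So (3.6), (3.7), and (3.10) give $\int\psi\,dP_\eta\ge\chi(\eta)-CK$. Integrating in $\eta$ and using (2.3), we obtain
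$$c\int\psi\,d\xi\ge\int\chi\,d\eta-CK\rho^{-n}.$$
The equality case of (3.10) gives $\chi(\nabla\varphi(\xi))\ge\psi(\xi)$ on $\Omega$. A change of variables therefore yields
$$\int\chi\,d\eta\ge(1+t)^nc\int\psi\,d\xi.$$

Consider (ii). If $\chi(\eta)>0$, the equality case of (3.10) shows that a maximizer $\xi$ for $\varphi^\circ(\eta)$ has $\psi(\xi)\ge\chi(\eta)$. Hence $\xi\in\Omega_\rho$, $\eta=\nabla\varphi(\xi)$, and $|\eta|\le C/\rho$. Changing variables gives
$$\int\chi\,d\eta\le(1-t)^nc\int\psi\,d\xi.$$
By (3.10), $\psi(\xi)\le\chi(\eta)+K$ whenever $\xi\in\Omega$ and $G_\eta(\xi)\le K$. Integrate over $\xi\in\Omega_\rho$ and $\eta\in\mathbb R^n$ against $P_\eta(d\xi)\nu(d\eta)$, which has mass $\mu(\Omega_\rho)\le C$ there. By (3.6), and by (3.8) with $\lambda=L$, the pairs with $G_\eta(\xi)>K$ have mass at most $C\tau$. With (2.3), this gives
$$c\int\psi\,d\xi\le\int\chi\,d\eta+CK\rho^{-n}.$$

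In both cases we conclude that $t\int\psi\,d\xi\le CK\rho^{-n}$. The Lipschitz bound gives $\int\psi\,d\xi\ge C^{-1}\rho^n(\max\psi)^{n+1}$. Therefore
$$(\max\psi)^{n+1}\le CKt^{-2n^2-1}=Ct^{n+1}.$$
Since $|\varphi-W|\le Ct$ in both cases, $|U-W|\le Ct$. ∎

We return to a solution $(u,v)$ under Hypothesis 2.4. For $x\in\mathbb R^n$ and $h>0$, let $S(x,h)=\{z:u_x(z)<h\}$. This is a bounded open convex set. Let $r(x,h)$ be its inradius, and put
$$\tau(x,h)=\frac1h+\frac{n\delta}{r(x,h)}+\frac{\delta\operatorname{diam}S(x,h)}{h}.$$
Convexity gives $S(x,h)\subset S(x,2h)\subset2S(x,h)$, so
$$\tau(x,2h)\le\tau(x,h)\le2\tau(x,2h).$$
Since $u$ is finite and superlinear, $\tau(x,h)\to0$ as $h\to\infty$ for each fixed $x$. We write $|z|_M^2=z\cdot Mz$ and put $\gamma=\sigma/4$.

**Lemma 3.11.** *There are $\tau_0,C>0$, depending only on $n$, such that if $\tau=\tau(x,h)\le\tau_0$, then some positive definite $M=M(x,h)$ with $\det M=a/b$ satisfies*
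$$\{|z|_M\le\sqrt h/C\}\subset S(x,h)\subset\{|z|_M\le C\sqrt h\},\tag{3.12}$$
$$\big|u_x(z)-\tfrac12|z|_M^2\big|\le C\big(h\tau^{3\gamma}+h^{-1/2}|z|_M^3\big)\qquad\text{for }|z|_M\le\sqrt h/C.\tag{3.13}$$

*Proof.* By John's lemma, there are an invertible matrix $A$ and a point $z_0$ such that $\Omega=A^{-1}(S(x,h)-z_0)$ is normalized. Then $\|A^{-1}\|\le n/r(x,h)$ and $\|A\|\le\operatorname{diam}S(x,h)$. Put
$$x'=x+z_0+A\xi,\qquad y=\nabla u(x)+hA^{-T}\eta,\qquad U(\xi)=h^{-1}u_x(z_0+A\xi).$$
Then $x'\cdot y-u(x')$ equals $h(\xi\cdot\eta-U(\xi))$ plus a function of $\eta$ alone.

In the variables $\xi$ and $\eta$, the measures $\mu$ and $\nu$ become $\tau$-spread, with densities $a|\det A|$ and $bh^n/|\det A|$. Divide both measures by the second density. By (2.7), Lemma 3.4 applies, with
$$\xi_0=-A^{-1}z_0,\qquad c=\frac{a(\det A)^2}{bh^n}.$$
Define $M=hA^{-T}D^2W(\xi_0)A^{-1}$. Then $\det M=a/b$. Since $\xi_0\in\Omega_{1/C}$, (3.3) gives (3.12).

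We have $|W(\xi_0)|\le C\tau^\sigma$ and $W\ge-C\tau^\sigma$. With the bound for $D^2W$, this gives $|\nabla W(\xi_0)|\le C\tau^{\sigma/2}$. For $|\zeta|\le1/C$, Taylor's formula and Young's inequality now yield
$$\big|U(\xi_0+\zeta)-\tfrac12\zeta\cdot D^2W(\xi_0)\zeta\big|\le C(\tau^\sigma+\tau^{\sigma/2}|\zeta|+|\zeta|^3)\le C(\tau^{3\gamma}+|\zeta|^3).$$
Setting $z=A\zeta$ gives (3.13). ∎

**Theorem 3.14.** *Assume Hypothesis 2.4, and let $(u,v)$ be any solution of the $DAD$ problem $(\mu,\nu)$. There is a unique positive definite matrix $Q=Q(u)$ such that*
$$\big|u_x(z)-\tfrac12z\cdot Qz\big|\le C(1+|z|^{2-\gamma})\qquad\text{for all }x,z\in\mathbb R^n.\tag{3.15}$$
*It satisfies $\det Q=a/b$. The exponent $\gamma>0$ depends only on $n$, and $C$ depends only on $n$, $\delta$, and an upper bound for $\|Q\|+\|Q^{-1}\|$.*

*Proof.* Fix $x$. Put $\tau_j=\tau(x,2^j)$, and put $M_j=M(x,2^j)$ whenever $\tau_j\le\tau_0$. By (3.12), the norms defined by $M_j$ and $M_{j+1}$ are comparable. Decrease $\tau_0$ if necessary, and apply (3.13) at both heights to the vectors $z$ with $|z|_{M_j}=\tau_j^\gamma2^{j/2}$. This gives
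$$(1-C\tau_j^\gamma)M_j\le M_{j+1}\le(1+C\tau_j^\gamma)M_j.\tag{3.16}$$
From (3.12) we also have
$$\tau_j\le2^{-j}+C\delta\big(\|M_j\|^{1/2}+\|M_j^{-1}\|^{1/2}\big)2^{-j/2}.\tag{3.17}$$
Since $\tau_j\to0$, (3.16) shows that $\|M_j\|+\|M_j^{-1}\|=2^{o(j)}$. By (3.17), $\sum\tau_j^\gamma<\infty$. Using (3.16) again, we see that $M_j$ converges to a positive definite matrix $Q$, and $\det Q=a/b$.

For the moment $Q$ may depend on $x$. In the rest of the proof, constants depend only on $n$, $\delta$, and a bound for $\|Q\|+\|Q^{-1}\|$.

Call $j$ *good* if $\tau_j\le\tau_0$ and $\frac12Q\le M_j\le2Q$. All large $j$ are good. Suppose that $i\ge0$ and every $j>i$ is good. Then (3.17) and $\tau_i\le2\tau_{i+1}$ give $\tau_j\le C2^{-j/2}$ for all $j\ge i$. If $i$ is at least a suitable constant $j_0$, it follows that $\tau_i\le\tau_0$, and (3.16) gives
$$\|M_i-Q\|\le C2^{-\gamma i/2}.$$
For $j_0$ large this makes $i$ good. By downward induction, these estimates hold for every $i\ge j_0$.

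Given a large vector $z$, choose $h=2^j$ with $h^{(1-\gamma)/2}$ within a factor $2$ of $|z|$. Then (3.13) gives
$$\big|u_x(z)-\tfrac12z\cdot Qz\big|\le C\big(h^{1-3\gamma/2}+h^{-1/2}|z|^3+h^{-\gamma/2}|z|^2\big)\le C|z|^{2-\gamma}.$$
For the remaining $z$, convexity gives $0\le u_x(z)\le C$. So (3.15) holds at the point $x$.

This implies $u(z)=\frac12z\cdot Qz+o(|z|^2)$. Hence $Q$ is unique and independent of $x$, and so the constants are independent of $x$ as well. ∎

In particular, $u\in\mathcal K(\Lambda)$ for a constant $\Lambda$ with the same dependence as $C$.

## 4. Solutions as Limits of Finite $DAD$ Problems

Apart from $Q$, the constant in (3.15) depends on the measures only through $\delta$. This allows us to let the period in Lemma 2.12 tend to infinity.

**Lemma 4.1.** *Let $(\mu,\nu)$ and $(\mu_j,\nu_j)$, $j\ge1$, satisfy Hypothesis 2.4 with the same $\delta,a,b$. Suppose that on each bounded set, $\mu_j=\mu$ and $\nu_j=\nu$ for large $j$. Let $(u_j,v_j)$ solve the problem $(\mu_j,\nu_j)$, with*
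$$u_j(0)=0,\qquad\nabla u_j(0)\to y_0,\qquad Q(u_j)\to Q.$$
*Then a subsequence converges locally uniformly to a solution $(u,v)$ of the problem $(\mu,\nu)$, with $Q(u)=Q$ and $\nabla u(0)=y_0$.*

*Proof.* The limit $Q$ is positive definite, since its determinant is $a/b$. So (3.15) holds for all $u_j$ with one constant. By (2.10), $|v_j-u_j^*|\le C$. Hence $u_j$ and $v_j$ both lie between $|z|^2/C-C$ and $C(1+|z|^2)$.

Being convex, they converge locally uniformly along a subsequence. The integrals in (2.6) have uniformly small tails, so the limit satisfies (2.6). Differentiable convex functions which converge to a differentiable limit have convergent gradients. Thus $\nabla u(0)=y_0$, and (3.15) passes to the limit. ∎

**Theorem 4.2.** *Assume Hypothesis 2.4. For every positive definite $Q$ with $\det Q=a/b$ and every $y_0\in\mathbb R^n$, the $DAD$ problem $(\mu,\nu)$ has a solution with $Q(u)=Q$ and $\nabla u(0)=y_0$.*

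*Proof.* Restrict the measure in Definition 2.1 to $x'\in[-j,j)^n$ and take its first marginal. Let $\mu_j$ be the sum of the translates of this marginal by $2j\mathbb Z^n$. Then $\mu_j$ is periodic and $\delta$-spread with density $a$, and it equals $\mu$ on $(-j+\delta,j-\delta)^n$. Construct $\nu_j$ from $\nu$ in the same way, using the cell $Q[-j,j)^n$ and the lattice $2jQ\mathbb Z^n$.

Lemma 2.12 gives a solution of the problem $(\mu_j,\nu_j)$ with $Q(u_j)=Q$ and $\nabla u_j(0)=y_0$. Normalize it by $u_j(0)=0$ and apply Lemma 4.1. ∎

Taking counting measures, we obtain a statement about infinite matrices.

**Corollary 4.3.** *If $f_i,g_j>0$ and the matrix $(f_ie^{-|i-j|^2/2}g_j)_{i,j\in\mathbb Z^n}$ is doubly stochastic, then*
$$\log f_i=\tfrac12i\cdot(I-Q)i+O(1+|i|^{2-\gamma})$$
*for a positive definite $Q$ of determinant one. Every such $Q$ occurs.*

## 5. Uniqueness when $\nu$ Is a Multiple of Lebesgue Measure

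Throughout this section we assume Hypothesis 2.4 with $\nu(dy)=b\,dy$. Let $u^0$ and $u^1$ be the first potentials of two solutions with the same matrix $Q$. For $0\le s\le1$ define
$$u^s=(1-s)u^0+su^1,\qquad v^s(y)=\log\int e^{x\cdot y-u^s(x)}\mu(dx),\qquad T_s=\nabla v^s.$$
Constants may now depend on the two solutions, but not on $s$.

Every $u^s$ satisfies (3.15), so Lemma 2.9 applies. By (2.10), $T_s$ is a diffeomorphism of $\mathbb R^n$, and $T_s$ and $T_s^{-1}$ are uniformly Lipschitz. Since $u^s(x)=\frac12x\cdot Qx+o(|x|^2)$, the maximizer of $x\cdot y-u^s(x)$ is $Q^{-1}y+o(|y|)$. Hence
$$T_s(y)=Q^{-1}y+o(|y|)\qquad\text{as }|y|\to\infty,\text{ uniformly in }s.\tag{5.1}$$

Given $(s,y)$, let $X$ and $X'$ be independent with law $e^{x\cdot y-u^s(x)-v^s(y)}\mu(dx)$. The symbols $E$, $\operatorname{Var}$, and $\operatorname{Cov}$ refer to this law. We write $\xi=T_s(y)$. Thus $d\xi$ and $dy$ are comparable, and the law satisfies the Gaussian bounds (2.11) about $\xi$. Define
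$$\mathcal E(\varphi,w)=\int_0^1\!\!\int\operatorname{Cov}\big(\varphi(X),w(X)\big)\,dy\,ds.\tag{5.2}$$
By (2.11), this integral converges absolutely if $\varphi$ and $w$ are continuous, $\varphi$ decays exponentially, and $w$ has polynomial growth. Call such a $w$ *$\mathcal E$-harmonic* if $\mathcal E(\varphi,w)=0$ for all such $\varphi$.

**Lemma 5.3.** *The function $u^1-u^0$ and all affine functions are $\mathcal E$-harmonic.*

*Proof.* By (2.7), $b\int E\varphi(X)\,dy=\int\varphi\,d\mu$ for both $s=0$ and $s=1$. Since
$$\partial_sE\varphi(X)=-\operatorname{Cov}\big(\varphi(X),(u^1-u^0)(X)\big),$$
integration in $s$ and $y$ gives the first assertion. For the second, note that $\operatorname{Cov}(\varphi(X),X)=\nabla_yE\varphi(X)$. This function and $E\varphi(X)$ decay exponentially in $y$, so the integral of the gradient over $\mathbb R^n$ is zero. ∎

Since $\mu$ may be singular, we study $w$ through its averages. Put
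$$\bar w_s(\xi)=Ew(X),\qquad V_s(\xi)=\operatorname{Var}w(X),\qquad\bar w=\int_0^1\bar w_s\,ds,\qquad V=\int_0^1V_s\,ds.$$

**Lemma 5.4.** *If $w$ is $\mathcal E$-harmonic, then for every $\xi$,*
$$|\nabla\bar w(\xi)|^2+\int_0^1|\bar w_s(\xi)-\bar w(\xi)|^2ds+\int_{B_{2\delta}(\xi)}|w-\bar w(\xi)|^2d\mu\le CV(\xi).\tag{5.5}$$
*If $R\ge1$ and $\zeta(x)=e^{-|x|/R}$, then*
$$\int\zeta^2V\,d\xi\le CR^{-2}\int\zeta^2w^2\,d\mu.\tag{5.6}$$
*The constant $C$ is independent of $w$ and $R$.*

*Proof.* We have
$$\nabla_y\big[\bar w_s(T_s(y))\big]=\operatorname{Cov}(X,w(X)),\qquad|\operatorname{Cov}(X,w(X))|^2\le CV_s(\xi).\tag{5.7}$$
Since $T_s^{-1}$ is Lipschitz, this bounds the first term of (5.5). The lower bound in (2.11) gives
$$\int_{B_{2\delta}(\xi)}|w-\bar w_s(\xi)|^2d\mu\le CV_s(\xi).$$
Averaging in $s$ bounds the third term. Since $\mu(B_{2\delta}(\xi))\ge C^{-1}$, these two bounds imply $|\bar w_s-\bar w|^2\le C(V_s+V)$. This bounds the second term.

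For (5.6), let unprimed and primed letters denote values at $X$ and $X'$. We use the elementary inequality
$$(\zeta^2w-\zeta'^2w')(w-w')\ge\tfrac14(\zeta^2+\zeta'^2)(w-w')^2-(w^2+w'^2)(\zeta-\zeta')^2.$$
The expectation of the left side is $2\operatorname{Cov}(\zeta^2w,w)$, whose integral in $y$ and $s$ vanishes.

Conditioning on $X'$ gives
$$E[\zeta'^2(w-w')^2]\ge E[\zeta'^2]\,V_s(\xi)\ge C^{-1}\zeta(\xi)^2V_s(\xi).$$
On the other hand, $|\zeta-\zeta'|\le R^{-1}\zeta\,|X-X'|\,e^{|X-X'|}$. So (2.11) and Fubini's theorem give
$$\int E[w^2(\zeta-\zeta')^2]\,dy\le CR^{-2}\int\zeta^2w^2\,d\mu.$$
Together these prove (5.6). ∎

**Proposition 5.8.** *If $w$ is $\mathcal E$-harmonic and $|w(x)|\le C(1+|x|^{2-\gamma})$, then $w$ agrees $\mu$ almost everywhere with an affine function.*

*Proof.* Suppose not.

*Step 1. Choice of scales.* Put $q=2-\gamma/2$ and
$$m(R)=\min_{\ell\text{ affine}}\Big(R^{-n}\int_{B_R}|w-\ell|^2d\mu\Big)^{1/2}.$$
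For large $R$, (2.2) shows that on affine functions this norm is uniformly equivalent to the supremum norm on $B_R$. Hence $m(R)>0$ for large $R$. Also $m(R)/R^q\to0$. We can therefore choose $R_j\to\infty$ with
$$m(R)\le2(R/R_j)^qm(R_j)\qquad\text{for all }R\ge R_j.$$

Let $\ell_j$ be the minimizer at radius $R_j$, and put $w_j=(w-\ell_j)/m(R_j)$. By Lemma 5.3, $w_j$ is $\mathcal E$-harmonic. For $i<k$, the minimizers at radii $2^iR_j$ and $2^{i+1}R_j$ differ on $B_{2^kR_j}$ by at most $C2^{k-i}2^{iq}m(R_j)$. Summing over $i$ and using $q>1$, we obtain
$$\int_{B_{\lambda R_j}}w_j^2\,d\mu\le C\lambda^{n+2q}R_j^n\qquad\text{for all }\lambda\ge1.\tag{5.9}$$

From now on $R=R_j$, and $\bar w_s,\bar w,V_s,V$ are formed from $w_j$. By (5.6) and (5.9),
$$\int e^{-2|\xi|/R}\,V(\xi)\,d\xi\le CR^{n-2}.\tag{5.10}$$
Put $H_j(z)=\bar w(Rz)$. By (5.5),
$$\bar w(\xi)^2\le CV(\xi)+C\int_{B_{2\delta}(\xi)}w_j^2\,d\mu.$$
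With (5.5), (5.9), and (5.10), this shows that $H_j$ is bounded in the Sobolev space $W^{1,2}_{\rm loc}(\mathbb R^n)$. A subsequence converges in $L^2_{\rm loc}$ to a function $H$, and $\int_{B_\lambda}H^2\le C\lambda^{n+2q}$ for $\lambda\ge1$.

*Step 2. The limit equation.* Put $\mathcal L=\operatorname{tr}(Q^{-1}D^2)$. We claim that $\mathcal LH=0$ in the sense of distributions.

Take $\Phi\in C_c^\infty(\mathbb R^n)$ and $\varphi(x)=\Phi(x/R)$. Then $|D^2\varphi(x)|\le CR^{-2}e^{-2|x|/R}$. Taylor's formula at $\xi$ and (2.11) give
$$\big|\operatorname{Cov}(\varphi(X),w_j(X))-\nabla\varphi(\xi)\cdot\operatorname{Cov}(X,w_j(X))\big|\le CR^{-2}e^{-2|\xi|/R}V_s(\xi)^{1/2}.$$
By (5.10) and the Cauchy–Schwarz inequality, the integral of the right side in $y$ and $s$ is $O(R^{n-3})$. Since $\mathcal E(\varphi,w_j)=0$, (5.7) yields
$$\int_0^1\!\!\int\nabla\varphi(T_s(y))\cdot\nabla_y\big[\bar w_s(T_s(y))\big]\,dy\,ds=O(R^{n-3}).$$

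By (5.1), $\nabla\varphi(T_s(y))$ and $\nabla\varphi(Q^{-1}y)$ vanish outside $B_{CR}$ and differ uniformly by $o(1/R)$. By (5.7) and (5.10), replacing the first by the second changes the integral by $o(R^{n-2})$.

Now integrate by parts, and then replace $\bar w_s$ by $\bar w$. By (5.5) and (5.10), this last replacement changes the integral by $O(R^{n-3})$. Setting $y=R\eta$ and dividing by $R^{n-2}$, we find
$$\int_0^1\!\!\int(\mathcal L\Phi)(Q^{-1}\eta)\,H_j\big(R^{-1}T_s(R\eta)\big)\,d\eta\,ds\longrightarrow0.$$

The maps $\eta\mapsto R^{-1}T_s(R\eta)$ are uniformly bi-Lipschitz. They converge to $Q^{-1}\eta$ locally uniformly, and uniformly in $s$. Approximating $H$ in $L^2_{\rm loc}$ by continuous functions, we see that the compositions above converge to $H(Q^{-1}\eta)$ in $L^2_{\rm loc}$, uniformly in $s$. Thus $\int H\,\mathcal L\Phi=0$, as claimed.

*Step 3. The contradiction.* After a linear change of variables, $H$ is harmonic. Its growth exponent is at most $q<2$, so $H$ is affine.

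Put $\ell(x)=H(x/R)$. For $x\in B_R$, compare $w_j(x)$ with $\bar w(\xi)$ and $\ell(x)$ with $\ell(\xi)$, and average over $\xi\in B_{2\delta}(x)$. By (5.5) and (5.10),
$$\int_{B_R}|w_j-\ell|^2d\mu\le C\int_{B_{R+2\delta}}\big(V+|\bar w-\ell|^2+R^{-2}\big)\,d\xi=o(R^n).$$
But the left side is at least $R^n$, by the definition of $w_j$. ∎

We can now prove the classification theorem.

**Theorem 5.11.** *Let $\mu$ be $\delta$-spread with density $a$, and let $\nu$ be $b$ times Lebesgue measure. The map*
$$(u,v)\longmapsto\big(Q(u),\nabla u(0)\big)$$
*is a bijection from the set of all solutions of the $DAD$ problem $(\mu,\nu)$ with $u(0)=0$ onto*
$$\{Q\text{ positive definite}:\det Q=a/b\}\times\mathbb R^n.$$
*The solution depends continuously on $(Q,\nabla u(0))$ in the topology of locally uniform convergence.*

*Proof.* The map is well defined by Theorem 3.14 and onto by Theorem 4.2.

Suppose that two solutions have the same image. By (3.15) at $x=0$, we have $|u^1-u^0|\le C(1+|x|^{2-\gamma})$. Lemma 5.3 and Proposition 5.8 give
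$$u^1(x)=u^0(x)+p\cdot x+c\qquad\mu\text{ a.e.}$$
The second equation of (2.6) then gives $v^1(y)=v^0(y-p)-c$ for all $y$. Since $\nu$ is translation invariant, the first equation gives $u^1(x)=u^0(x)+p\cdot x+c$ for all $x$. The conditions at the origin force $p=0$ and $c=0$.

Continuity follows from Lemma 4.1 and uniqueness. ∎

In this setting, uniqueness also shows that the whole sequence of periodic solutions in the proof of Theorem 4.2 converges.

**Corollary 5.12.** *Let $f,g:\mathbb R^n\to(0,\infty)$ be measurable. If $f(x)e^{-|x-y|^2/2}g(y)$ is doubly stochastic with respect to Lebesgue measure, then it equals one of the kernels (1.3) almost everywhere.*

*Proof.* For $\det Q=1$, Gaussian integration shows that
$$u(x)=\tfrac12x\cdot Qx+y_0\cdot x,\qquad v(y)=\tfrac12(y-y_0)\cdot Q^{-1}(y-y_0)+\tfrac n2\log2\pi$$
is a solution, with scaled kernel (1.3). By Theorem 5.11 there are no others, apart from scalar multiples. ∎

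**Corollary 5.13.** *Let $\mu$ be a locally finite measure of density $a>0$ which is invariant under a full rank lattice $\Gamma$, and let $\nu$ be Lebesgue measure. Every solution has*
$$u(x)=\tfrac12x\cdot Qx+p\cdot x+r(x),$$
*where $Q$ is positive definite, $\det Q=a$, and $r$ is $\Gamma$-periodic.*

*Proof.* Lebesgue measure is invariant under $Q\Gamma$ for every $Q$. So Lemma 2.12 gives a solution of this form for each pair $(Q,y_0)$, and Theorem 5.11 applies. ∎

Our last corollary is a counterpart of the Miles–Williamson theorem for Laurent series in $n$ variables.

**Corollary 5.14.** *Let $c_m>0$ for $m\in\mathbb Z^n$, and suppose that $\theta(y)=\sum_mc_me^{m\cdot y}$ converges for all $y\in\mathbb R^n$. Let $0<a<\infty$. Then*
$$\int_{\mathbb R^n}\frac{c_me^{m\cdot y}}{\theta(y)}\,dy=a\qquad\text{for every }m\in\mathbb Z^n$$
*if and only if*
$$c_m=\exp\big(-\tfrac12m\cdot Qm+p\cdot m+c\big),$$
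*where $Q$ is positive definite, $\det Q=a$, $p\in\mathbb R^n$, and $c\in\mathbb R$.*

*Proof.* Let $\mu$ be $a$ times counting measure on $\mathbb Z^n$, and let $\nu$ be Lebesgue measure. The condition says that $u(m)=\log(a/c_m)$ and $v=\log\theta$ form a solution. A $\mathbb Z^n$-periodic function is constant on $\mathbb Z^n$, so Corollary 5.13 gives the stated form.

Conversely, for such coefficients the integrand with index $m$ is the translate by $Qm$ of the integrand with index $0$. The integrands sum to one, so each has integral $\det Q$. ∎

*Remark* 5.15. The roles of $\mu$ and $\nu$ can be exchanged in Theorem 5.11. When neither is a multiple of Lebesgue measure, $u^1-u^0$ is still harmonic for the form (5.2), with $\nu(dy)$ in place of $dy$. Affine functions need not be, and the proof of Proposition 5.8 does not apply. In particular, we leave open whether $Q$ and $\nabla u(0)$ determine the matrix scalings of Corollary 4.3.

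## References

1. M. Avellaneda and F.-H. Lin, Un théorème de Liouville pour des équations elliptiques à coefficients périodiques, *C. R. Acad. Sci. Paris Sér. I* **309** (1989), 245–250.
2. R. J. Berman, The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations, *Numer. Math.* **145** (2020), 771–836.
3. A. Beurling, An automorphism of product measures, *Ann. of Math.* **72** (1960), 189–200.
4. L. A. Caffarelli, Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation, *Ann. of Math.* **131** (1990), 135–150.
5. L. A. Caffarelli and Y. Y. Li, An extension to a theorem of Jörgens, Calabi, and Pogorelov, *Comm. Pure Appl. Math.* **56** (2003), 549–583.
6. L. A. Caffarelli and Y. Y. Li, A Liouville theorem for solutions of the Monge–Ampère equation with periodic data, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **21** (2004), 97–120.
7. E. Calabi, Improper affine hyperspheres of convex type and a generalization of a theorem by K. Jörgens, *Michigan Math. J.* **5** (1958), 105–126.
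8. A. Figalli, "The Monge–Ampère Equation and Its Applications," European Mathematical Society, Zürich, 2017.
9. R. Fortet, Résolution d'un système d'équations de M. Schrödinger, *J. Math. Pures Appl.* **19** (1940), 83–105.
10. M. Goldman, M. Huesmann, and F. Otto, Quantitative linearization results for the Monge–Ampère equation, *Comm. Pure Appl. Math.* **74** (2021), 2483–2560.
11. R. S. Gvalani and L. Koch, Sparsity and uniform regularity for regularised optimal transport, preprint, 2026.
12. M. Idel, A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps, arXiv:1609.06349.
13. H.-Y. Jian and X.-J. Wang, Continuity estimates for the Monge–Ampère equation, *SIAM J. Math. Anal.* **39** (2007), 608–626.
14. K. Jörgens, Über die Lösungen der Differentialgleichung $rt-s^2=1$, *Math. Ann.* **127** (1954), 130–134.
15. M. Laczkovich, Uniformly spread discrete sets in $\mathbb R^d$, *J. London Math. Soc.* (2) **46** (1992), 39–57.
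16. C. Léonard, Revisiting Fortet's proof of existence of a solution to the Schrödinger system, arXiv:1904.13211.
17. M. V. Menon and H. Schneider, The spectrum of a nonlinear operator associated with a matrix, *Linear Algebra Appl.* **2** (1969), 321–334.
18. J. Miles and J. Williamson, A characterization of the exponential function, *J. London Math. Soc.* (2) **33** (1986), 110–116.
19. E. Netanyahu and M. Reichaw, A theorem on infinite positive matrices, *Proc. Amer. Math. Soc.* **20** (1969), 13–15.
20. R. D. Nussbaum, Entropy minimization, Hilbert's projective metric, and scaling integral kernels, *J. Funct. Anal.* **115** (1993), 45–99.
21. A. V. Pogorelov, On the improper convex affine hyperspheres, *Geom. Dedicata* **1** (1972), 33–46.
22. R. Sinkhorn, A relationship between arbitrary positive matrices and doubly stochastic matrices, *Ann. Math. Statist.* **35** (1964), 876–879.
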